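# Noncompliance Can Establish Mediation: Sharp Bounds When the Mediator–Outcome Confounders Are Independent of Compliance Type

Claude

*Autonomous unpublished manuscript*

## Abstract

When mediator–outcome confounding and the outcome responses are unrestricted, bounds on the average causal mediation effect (ACME) contain zero whatever the data. This includes the bounds of Liang and Wu (2025) for trials with noncompliance. We show that noncompliance can remove this obstacle under one added assumption: hidden variables that suffice to deconfound the mediator and the outcome are independent of the compliance type. The assumption does not limit the strength of confounding, and it is vacuous under perfect compliance. We consider a binary outcome, a finite mediator and no defiers. For two-arm trials we derive explicit bounds on the complier ACME and natural direct effect, and the ACME bounds can exclude zero. They are sharp under one-sided noncompliance. They are also sharp under two-sided noncompliance if the confounders are only assumed independent of being a complier. For any number of arms, a rearrangement argument gives sharp bounds on the population potential outcome means. Finally, for a binary mediator and two arms, we determine which diagrams with independent hidden causes allow some data to sign the ACME. A diagram that confounds each pair among treatment, mediator and outcome separately allows this, but only when compliance is imperfect.

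## 1 Introduction

The first thing an investigator wants from a mediation analysis is evidence that the mediator carries some of the treatment effect. Randomizing the treatment does not supply it. Any association between mediator and outcome can be attributed to a hidden common cause, so the sharp bounds on the ACME always contain zero (Sjölander, 2009; Imai, Keele and Yamamoto, 2010; Blackwell, Ma and Opacic, 2024). Liang and Wu (2025) extended these bounds to trials with noncompliance, using the linear program of Balke and Pearl (1997). They note that their intervals often fail to determine the sign.

There are several established remedies. One can assume that the mediator is unconfounded, at least within each treatment level (Robins and Richardson, 2011; Rudolph, Williams and Díaz, 2021), or limit the strength of the confounding (Ding and VanderWeele, 2016). One can also obtain a second experiment or instrument for the mediator (Imai, Tingley and Yamamoto, 2013; Frölich and Huber, 2017). Closest to our work, Dippel, Gold, Heblich and Pinto (2020) identify a linear mediation model from a single instrument by excluding direct treatment–outcome confounding.

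We use noncompliance itself as the source of information. Suppose that, without treatment, all never-takers have mediator value 1 and all compliers have value 0. A confounder that is independent of compliance type then cannot predict the untreated mediator, so it causes no bias. The same reasoning shows that three perfectly correlated variables need a common ancestor (Fritz, 2012; Steudel and Ay, 2015). In practice the types separate the mediator only partly. We determine exactly how much can then be learned.

Our results assume a binary outcome, a finite mediator, no defiers, and confounders independent of compliance type.

1. For two arms, Theorem 2 gives explicit bounds on the complier ACME and natural direct effect (NDE). They are sharp under one-sided noncompliance, and sharp in general under a weaker form of the assumption. For a binary mediator, Corollary 1 states exactly which data exclude zero.
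2. For any number of arms, Theorem 1 gives sharp bounds on the population potential outcome means. Proposition 1 shows that sharp bounds on the population ACME and NDE are values of second-order cone programs.

Theorem 3 shows that the assumption cannot be avoided within a natural class of models. With a binary mediator and two arms, every diagram with independent hidden causes that can ever sign the ACME implies it. To our knowledge, ours are the first sharp bounds that can sign the ACME from one randomization while allowing every pair of variables to be confounded, with no sensitivity parameter and no shape restriction on the outcome.

Section 2 sets up the problem. Sections 3 and 4 treat population and local parameters. Section 5 gives an illustration, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Data Generating Mechanism

We observe an assignment $Z\in\{0,\dots,K\}$, a treatment $A\in\{0,1\}$, a mediator $M$ with finitely many values, and an outcome $Y\in\{0,1\}$. Every arm has positive probability. The potential variables are $A(z)$, $M(a)$ and $Y(a,m)$, and we write $Y(a)=Y(a,M(a))$. For $K=1$, the first four assumptions are those of Liang and Wu (2025).

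**Assumption 1 (Exclusion).** Assignment acts only through treatment, with $A=A(Z)$, $M=M(A)$ and $Y=Y(A,M)$.

**Assumption 2 (Relevance).** $E[A(K)-A(0)]\neq0$.

**Assumption 3 (Randomization).** $Z$ is independent of the collection of all potential variables.

**Assumption 4 (No defiers).** $A(0)\le\dots\le A(K)$ almost surely.

The *compliance type* is $R=\min\{z:A(z)=1\}$, with $R=K+1$ for never-takers.

**Assumption 5 (Confounding independent of compliance).** For each $(a,m)$ there is an unobserved variable $W$ such that
$$W\perp R\qquad\text{and}\qquad Y(a,m)\perp 1\{M(a)=m\}\mid W .$$

The variable $W$ may depend on $(a,m)$, and nothing restricts its dimension or its effects. The types may differ in both their potential mediators and their potential outcomes. No independence between $Y(a,m)$ and $M(1-a)$ is assumed.

Assumption 5 holds in each of three situations.

- There is no mediator–outcome confounding in the population. Take $W$ constant.
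- There is no direct treatment–outcome confounding, so $Y(a,m)\perp R$. This is the restriction of Dippel et al. (2020). Take $W=Y(a,m)$.
- All three pairs are confounded, by independent hidden causes $U_{AM}$, $U_{AY}$ and $U_{MY}$. Take $W=U_{MY}$.

The assumption generally fails if one hidden trait drives uptake, mediator and outcome together. Under perfect compliance $R$ is constant, and the assumption always holds.

### 2.2 Parameters of Primary Interest

The ACME and the NDE are
$$\bar\delta(a)=E[Y(a,M(1))-Y(a,M(0))],\qquad \bar\xi(a)=E[Y(1,M(a))-Y(0,M(a))].$$
When $K=1$, let $C=\{R=1\}$ be the event of being a complier. The local parameters $\bar\delta^l(a)$ and $\bar\xi^l(a)$ are the same contrasts conditional on $C$.

### 2.3 Identification

Let $p_{yma.z}=P(Y=y,M=m,A=a\mid Z=z)$, set to zero for $z\notin\{0,\dots,K\}$. Assumptions 1–4 identify the law of $R$. As in Imbens and Rubin (1997), they also give
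$$
\begin{aligned}
P(R=r,Y(1)=y,M(1)=m)&=p_{ym1.r}-p_{ym1.r-1},&&0\le r\le K,\\
P(R=r,Y(0)=y,M(0)=m)&=p_{ym0.r-1}-p_{ym0.r},&&1\le r\le K+1.
\end{aligned}\tag{1}
$$
Conversely, any law satisfying (1) reproduces the observed probabilities.

For each $a$, one type is never observed at treatment level $a$. We call it *hidden*. Never-takers are hidden for $a=1$, and always-takers are hidden for $a=0$.

Throughout, the observed law is taken to be compatible with Assumptions 1–4. An interval is *sharp* if it is exactly the set of values generated by laws that satisfy the stated assumptions and reproduce the data.

Under Assumptions 1–4 alone, replacing every $Y(a,m)$ by $Y(a)$ preserves the data and makes the ACME zero. Assumption 5 can rule out this replacement.

## 3 Bounds on Population Parameters

Fix $(a,m,y)$. For each type $r$ of probability $\pi_r>0$, put
$$\alpha_r=P(M(a)=m,Y(a)=y\mid R=r),\qquad \beta_r=P(M(a)=m,Y(a)\ne y\mid R=r).$$
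For the hidden type, set $(\alpha_r,\beta_r)=(0,1)$ instead. Renumber these types $1,\dots,J$ so that $\alpha_1\ge\dots\ge\alpha_J$. Put $\alpha_{J+1}=0$, $\ell_j=\alpha_j-\alpha_{j+1}$ and $x_j=\pi_1+\dots+\pi_j$. Define
$$
L_{amy}=\min\Bigg\{\sum_{j=1}^J\frac{\ell_jx_j}{x_j+\sum_{r>j}\pi_rs_{rj}}\;:\;0\le s_{rj}\le1,\ \ \sum_{j<r}\ell_js_{rj}\le\beta_r\ \text{ for all }r\Bigg\}.\tag{2}
$$
This is a convex program in $J(J-1)/2$ variables.

**Theorem 1.** *Under Assumptions 1–5, the sharp interval for $E[Y(a,m)]$ is $[L_{am1},\,1-L_{am0}]$. Any values in the intervals for $a=0$ and $a=1$ are attainable together. Moreover, $L_{amy}\ge\sum_r\pi_r\alpha_r$, with strict inequality if and only if*
$$\max_r\alpha_r>\min_r(\alpha_r+\beta_r).$$

The quantity $\sum_r\pi_r\alpha_r$ is the bound of Manski (1990), which applies without Assumption 5. It is improved exactly when some type shows the pair $(m,y)$ more often than another type shows $m$ at all.

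With two observed types, labelled so that $\alpha_1\ge\alpha_2$, taking each $s_{rj}$ as large as possible solves (2):
$$L_{amy}=\pi_1\alpha_1+\pi_2\alpha_2+\frac{\pi_1\pi_2(\alpha_1-\alpha_2)\,g}{\alpha_1-\alpha_2-\pi_2g},\qquad g=(\alpha_1-\alpha_2-\beta_2)^+ .$$
The last term is zero when $g=0$.

Theorem 1 gives sharp bounds on controlled direct effects. If $M(0)$ is known to be constant, as when the mediator cannot occur without treatment, it also gives sharp bounds on $\bar\xi(0)$. In general the population natural effects can be bounded exactly by a larger program.

**Proposition 1.** *Under Assumptions 1–5, the sharp bounds on $\bar\delta(a)$ and $\bar\xi(a)$, and on their local versions, are values of finite second-order cone programs. This remains true after adding support restrictions on the potential variables, such as unit-level monotonicity, provided the model stays compatible with the data.*

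We make no claim that these programs have polynomial size.

## 4 Bounds on Local Parameters

In this section $K=1$ and $\pi=P(C)\in(0,1)$. Put $\kappa=(1-\pi)/\pi$.

Let **Assumption 5c** be Assumption 5 with $W\perp R$ weakened to $W\perp 1_C$. The two coincide under one-sided noncompliance, that is, when there are no always-takers or no never-takers.

### 4.1 Explicit Bounds

Let $\theta_a=E[Y(a,M(1-a))\mid C]$ and $\eta_a=E[Y(a)\mid C]$. The $\eta_a$ are identified, and
$$\bar\delta^l(0)=\theta_0-\eta_0,\quad \bar\delta^l(1)=\eta_1-\theta_1,\quad \bar\xi^l(0)=\theta_1-\eta_0,\quad \bar\xi^l(1)=\eta_1-\theta_0 .\tag{3}$$
It therefore suffices to bound $\theta_a$. Define
$$c_a(y,m)=\frac{p_{yma.a}-p_{yma.1-a}}{\pi},\qquad n_a(y,m)=\frac{p_{yma.1-a}}{1-\pi}.$$
Here $c_a$ is the law of $(Y(a),M(a))$ among compliers, and $n_a$ is the observed part of that law among noncompliers.

Fix $(a,y)$. From now on $\alpha$ and $\beta$ refer to compliers and are indexed by the mediator level:
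$$\alpha_m=c_a(y,m),\quad \beta_m=c_a(1-y,m),\quad \sigma_m=\alpha_m+\beta_m,\quad q_m=c_{1-a}(0,m)+c_{1-a}(1,m).$$
The hidden type makes up a share $1-\sum_{y',m}n_a(y',m)$ of the noncompliers. Let $h=(h_m)$ be a nonnegative vector with this sum, and define in turn
$$
\begin{aligned}
b_m&=n_a(1-y,m)+h_m, & o_m&=1-n_a(y,m)-b_m,\\
\mu(b,o)&=\tfrac12\Big\{b+o+\sqrt{(b+o)^2+4\kappa bo}\Big\}, & g_m&=\{1-\sigma_m-\mu(b_m,o_m)\}^+,\\
\varphi(g,\beta)&=g-\frac{g\beta}{\kappa g+(1+\kappa)\beta}, & \zeta_m&=\varphi(g_m,\beta_m),
\end{aligned}\tag{4}
$$
with $\varphi(0,0)=0$. Finally, let
$$
\Lambda(\zeta)=\max\Bigg\{\sum_m(\alpha_m+\zeta_m+q_m-1)^+,\ \ \max_j\Big[\alpha_j+q_j-1+\sum_{m\ne j}(\sigma_m+\zeta_m+q_m-1)^+\Big]\Bigg\}
$$
and $L^l_{ay}=\min_h\Lambda(\zeta)$.

**Theorem 2.** *Under Assumptions 1–4 and 5c, the sharp interval for $\theta_a$ is $[L^l_{a1},\,1-L^l_{a0}]$, and (3) gives the sharp intervals for $\bar\delta^l(a)$ and $\bar\xi^l(a)$. These intervals are valid under Assumptions 1–5, and sharp under them when noncompliance is one-sided.*

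The term $\zeta_m$ is the smallest share of compliers who must have $Y(a,m)=y$ even though $M(a)\ne m$. Since $\mu(b,o)\ge b+o$, it can be positive only if $n_a(y,m)>\sigma_m$.

No numerical minimization is needed in the two main cases.

*One-sided noncompliance.* Either $h=0$, or $n_a=0$ and hence $\zeta=0$.

*Binary mediator.* At most one level $m$ has $n_a(y,m)>\sigma_m$. The best $h$ makes $b_m$ and $o_m$ as nearly equal as possible at that level. With this choice,
$$L^l_{ay}=\max\{0,\ \alpha_0+\zeta_0-q_1,\ \alpha_1+\zeta_1-q_0,\ \zeta_0-\beta_1,\ \zeta_1-\beta_0\}.\tag{5}$$
Setting $\zeta=0$ recovers the local bounds of Liang and Wu (2025), with the complier probabilities computed from (1).

### 4.2 Determining the Sign

An analyst may prefer to assume a *single confounder*: one $W\perp1_C$ with $(Y(a,0),Y(a,1))\perp M(a)\mid W$ for both values of $a$. For a binary mediator, this stronger assumption gives no further evidence about the sign.

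**Corollary 1.** *Let $M$ be binary, and let $\zeta$ be as in (5). The interval for $\bar\delta^l(a)$ in Theorem 2 excludes zero if and only if*
$$\zeta_m>\alpha_{1-m}+q_{1-m}\quad\text{for some }y\text{ and }m.$$
*Whether or not this holds, the point of the interval nearest to zero is attained by a law with a single confounder.*

We next ask which causal diagrams permit such a conclusion. A *diagram* is a family $\mathcal H$ of subsets of $\{A,M,Y\}$, each with at least two elements. Its model has a hidden cause $U_H$ for each $H\in\mathcal H$ and a private error for each variable, all mutually independent. Each of $A(\cdot)$, $M(\cdot)$ and $Y(\cdot,\cdot)$ is a function of its own error and of the $U_H$ whose set contains that variable.

**Theorem 3.** *Let $M$ be binary and impose Assumptions 1–4 with two arms, now allowing $\pi=1$.*

*(a) Suppose that $\{A,M,Y\}\in\mathcal H$, or that $\{M,Y\}\in\mathcal H$ and $\{A,M\}\notin\mathcal H$. Then every observed law of the model is generated by a member in which all individual mediation effects are zero. The same holds for every law with perfect compliance whenever $\{M,Y\}\in\mathcal H$.*

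*(b) For every other diagram and every $\varepsilon\in(0,1/2)$, the model has an observed law with $\pi\ge1-\varepsilon$ such that all members generating it satisfy $\bar\delta^l(0)\ge1-\varepsilon$ and $\bar\delta(0)\ge1-2\varepsilon$.*

Every diagram in (b) implies Assumption 5, with $W=U_{MY}$ or $W$ constant. The diagram with all three pairwise confounders belongs to (b). Under it, no trial with perfect compliance can establish mediation, while some trials with arbitrarily little noncompliance can.

## 5 A Numerical Illustration

Consider a hypothetical trial in which half the population are compliers and half are never-takers, with the following identified laws.

| $(M,Y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Compliers, untreated | 0.80 | 0.10 | 0.05 | 0.05 |
| Compliers, treated | 0.10 | 0.05 | 0.15 | 0.70 |
| Never-takers, untreated | 0.10 | 0.05 | 0.10 | 0.75 |

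This could describe a training course that is declined mostly by people who already have the skill it teaches. For $a=0$ and $y=m=1$, formula (4) gives $\mu=0.30$, $g_1=0.60$ and $\zeta_1=39/70$. The other corrections vanish, and the sharp intervals are as follows.

| Parameter | Assumptions 1–4 | Assumptions 1–5 |
|---|---|---|
| $\bar\delta^l(0)$ | $[-0.150,\ 0.850]$ | $[0.307,\ 0.850]$ |
| $\bar\xi^l(1)$ | $[-0.250,\ 0.750]$ | $[-0.250,\ 0.293]$ |
| $E[Y(0,1)]$ | $[0.400,\ 0.925]$ | $[0.703,\ 0.925]$ |

The complier total effect is $0.60$, so $\bar\delta^l(0)$ accounts for more than half of it.

Such gains require the types to differ markedly. For the JOBS II trial, the rounded tables of Liang and Wu (2025) indicate that about 54% of untreated compliers have $M=1$, and that no $(M,Y)$ cell among never-takers exceeds 0.38. All the $\zeta_m$ are then zero, and their local bounds are unchanged.

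## 6 Additional Remarks

Measured common causes of uptake, mediator and outcome cause no difficulty. If the assumptions hold given baseline covariates, the bounds can be computed within covariate strata and averaged. For the local parameters, the average is taken over the covariate law of compliers.

Assumption 5 adds no testable restriction to Assumptions 1–4 (see Appendix A), so it must be defended on substantive grounds. Our bounds remain valid under each diagram in Theorem 3(b), but we do not claim that they are sharp for an individual diagram. Under a single confounder, we have shown attainment only for a binary mediator and for the point nearest zero. All results concern population probabilities, and we have not treated sampling uncertainty.

## Appendix

### A Two Constructions

*Mixing.* Take two laws that reproduce the data and satisfy Assumption 5. They have the same law of $R$. Their mixture therefore satisfies Assumption 5 once the mixture label is appended to $W$. The same is true for Assumption 5c and for a single confounder. To prove sharpness, it thus suffices to attain the endpoints.

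*Completion.* Suppose $(M(a),Y(a))$ has been constructed, but $Y(a,m)$ has not been specified on $\{M(a)\ne m\}$. Draw it there independently, with success probability $P(Y(a)=1\mid M(a)=m)$. Then Assumption 5 holds for $(a,m)$ with $W$ constant. In particular, every observed law compatible with Assumptions 1–4 is compatible with Assumption 5.

Here and below, conditional laws given null events may be chosen arbitrarily.

### B Derivation of the Population Bounds

**Proof of Theorem 1.** Let $S=1\{M(a)=m\}$ and $T=1\{Y(a,m)=y\}$. We show that the minimum of $P(T=1)$ is $L_{amy}$.

*Step 1: a mixture problem.* Put
$$\alpha_r(W)=P(S=1,T=1\mid R=r,W),\qquad \beta_r(W)=P(S=1,T=0\mid R=r,W),$$
and let $x=\sum_r\pi_r\alpha_r(W)$, $b=\sum_r\pi_r\beta_r(W)$ and $t=x+b$. Since $W\perp R$, we have $x=P(S=T=1\mid W)$ and $t=P(S=1\mid W)$. For each observed type, the pair $(\alpha_r(W),\beta_r(W))$ has mean $(\alpha_r,\beta_r)$.

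Conditional independence gives $P(T=1\mid W)\ge x/t$, with the convention $0/0=0$. Replacing the hidden type's pair by $(0,1)$ cannot increase $x/t$. Hence $P(T=1)$ is at least the infimum of the *cost* $E[x/t]$ over random arrays of nonnegative pairs that have sums at most one and means $(\alpha_r,\beta_r)$.

*Step 2: reduction to finitely many classes.* With the other entries fixed, $x/(x+b)$ is concave in $\alpha_r(W)$, including when $b=0$. Randomizing this entry to $0$ or $1-\beta_r(W)$, with the same mean, does not increase the cost. A pair with sum one can then be randomized to $(1,0)$ or $(0,1)$ at no cost, because $t$ is unchanged.

Do this for each $r$. We obtain a random set $I$ of types whose pair is $(1,0)$, while every other type has first entry zero. Given $I$, the value $x=\sum_{r\in I}\pi_r$ is fixed and the cost is convex in the second entries. We may therefore replace those entries by their means given $I$.

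Each set $I$ now has one weight and one vector of second entries. This problem has a compact feasible set and a continuous cost. Among its minimizers, choose one that maximizes $E[x^2]$.

*Step 3: the sets are nested.* We use an uncrossing argument of the kind familiar from submodular optimization (Lovász, 1983). Suppose non-nested sets $I_1$ and $I_2$ have positive weight, labelled so that $t_1\ge t_2>0$. Replace an equal small weight of each by the same weight of $I_1\cup I_2$ and $I_1\cap I_2$. Assign the second entries as follows, for some $\lambda\in[0,1]$.

- A type in exactly one of $I_1,I_2$ carries its second entry from the other class to the intersection.
- A type in neither set, with entries $s_1$ and $s_2$, receives $\lambda s_1+(1-\lambda)s_2$ in the union and $(1-\lambda)s_1+\lambda s_2$ in the intersection.

All means are preserved, so $t_\cup+t_\cap=t_1+t_2$ and $b_\cup+b_\cap=b_1+b_2$. Also $E[x^2]$ strictly increases. At $\lambda=1$ we have $t_\cup\ge t_1$.

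If $t_\cup=t_1$ for some $\lambda$, the sum of the two ratios changes by $(x_\cup-x_1)(1/t_1-1/t_2)\le0$.

Otherwise $t_\cup>t_1$ for every $\lambda$. Choose $\lambda\in\{0,1\}$ to minimize $b_\cup$. Then $b_\cup\le b_1$ and $b_\cup\le b_\cap$. If $t_\cap>0$, then
$$\frac{b_\cup}{t_\cup}+\frac{b_\cap}{t_\cap}\ \ge\ \frac{b_\cup}{t_1}+\frac{b_\cap}{t_2}\ \ge\ \frac{b_1}{t_1}+\frac{b_2}{t_2}.$$
The first inequality uses $t_\cup-t_1=t_2-t_\cap>0$, $t_2t_\cap\le t_1t_\cup$ and $b_\cup\le b_\cap$. The second uses $b_\cup\le b_1$ and $t_2\le t_1$. Since $x/t=1-b/t$, the cost does not increase. If $t_\cap=0$, all four $b$'s vanish and the sum of the ratios falls from 2 to 1.

After merging classes with equal sets as in Step 2, each case contradicts the choice of minimizer. So the sets with positive weight are nested. Since $P(r\in I)=\alpha_r$, the set $\{1,\dots,j\}$ has weight $\ell_j$ and the empty set has weight $1-\alpha_1$. The second entries are feasible in (2), and their cost is its objective. Thus $P(T=1)\ge L_{amy}$.

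*Step 4: attainment.* Take a minimizer of (2), and add the empty class with second entries zero. Increase second entries until their means equal $\beta_r$. This is possible because $\beta_r\le1-\alpha_r$, and it does not increase the cost.

Let $W$ be the class, drawn independently of $R$. Generate $S$, and $T$ on $\{S=1\}$, from the class's array. On $\{S=0\}$, draw $T$ with success probability $x/t$. Then $S\perp T\mid W$ and $P(T=1)=L_{amy}$.

On $\{S=0\}$, draw $(M(a),Y(a))$ from its identified law given $R$ and $M(a)\neq m$. Constructions for the two treatment levels can be joined independently given $R$, and completion supplies the remaining potential outcomes. This proves sharpness and joint attainability.

Finally, every denominator in (2) is at most one, so $L_{amy}\ge\sum_j\ell_jx_j=\sum_r\pi_r\alpha_r$. Equality holds exactly when $s_{rj}\equiv1$ is feasible, that is, when $\alpha_1-\alpha_r\le\beta_r$ for every $r$. ∎

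**Proof of Proposition 1.** Let $\mathcal Q$ be the set of laws of $(R,S,T)$, with $S,T$ binary, that have the identified margin of $R$ and satisfy
$$P(S=1,T=1)=P(S=1)P(T=1).$$
This set is compact. Assumption 5 says exactly that, for each $(a,m)$, the law of $(R,1\{M(a)=m\},Y(a,m))$ lies in the convex hull of $\mathcal Q$.

Santana and Dey (2020) prove that the convex hull of the solutions of one quadratic equation within a polytope is second-order cone representable. Their theorem applies to $\mathcal Q$. The margins above, the constraints (1), any support restrictions and the effects are all linear in the joint probability mass function of the potential variables. ∎

### C Derivation of the Local Bounds

**Lemma 1.** *Let $S,T$ be binary. Prescribe*
$$P(S=1,T=0\mid C)=\beta,\quad P(S=0\mid C)=v,\quad P(S=1,T=0\mid C^c)=b,\quad P(S=0\mid C^c)=o,$$
*where $\beta+v\le1$ and $b+o\le1$. Among laws admitting a $W$ with $W\perp1_C$ and $S\perp T\mid W$, the minimum of $\zeta=P(S=0,T=1\mid C)$ is $\varphi(g,\beta)$, where $g=\{v-\mu(b,o)\}^+$.*

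**Proof.** Write $\mu=\mu(b,o)$, so that
$$\mu^2=(b+o)\mu+\kappa bo,\qquad \mu\ge b+o.\tag{6}$$

*The bound when $W$ is constant.* We may assume $g>0$. Let $\rho=P(T=0)$. Independence of $S$ and $T$ gives
$$\beta+\kappa b=\rho\{1-v+\kappa(1-o)\},\qquad v-\zeta\le\rho(v+\kappa o).\tag{7}$$
Put
$$D_1=\beta+\kappa(g+\beta)>0,\quad D_2=\kappa(\mu-o)\ge0,\quad \rho_1=\frac{\beta}{D_1},\quad \rho_2=\frac{\mu}{\mu+\kappa o},$$
with $\rho_2=1$ if $\mu=0$. Then $\rho_1\le1/(1+\kappa)\le\rho_2$, and (6) gives $\rho_2D_2=\kappa b$.

Because $1\ge v+\beta=g+\mu+\beta$, the expression in braces in (7) is at least $D_1+D_2$. Therefore
$$(\rho-\rho_1)D_1\le(\rho_2-\rho)D_2 .$$
This forces $\rho\le\rho_2$. Since $g\le D_1/\kappa$ and $D_2/\kappa\le\mu+\kappa o$, it follows that $(\rho-\rho_1)g\le(\rho_2-\rho)(\mu+\kappa o)$. The second part of (7) now yields
$$v-\zeta\le\rho(g+\mu+\kappa o)\le\rho_1g+\mu .$$
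Hence $\zeta\ge g(1-\rho_1)=\varphi(g,\beta)$.

*The bound for general $W$.* The function $\mu$ is continuous and positively homogeneous on the nonnegative quadrant, and positive away from the origin. Its superlevel set
$$\{\mu\ge1\}=\{(1+\kappa b)(1+\kappa o)\ge1+\kappa\}$$
is convex, so $\mu$ is concave.

The term subtracted in $\varphi$ is a multiple of a weighted harmonic mean, so it is concave. Its derivative in $g$ is at most $1/(1+\kappa)$. Thus $\varphi$ is convex and nondecreasing in $g$, and the proposed bound is convex in $(\beta,v,b,o)$.

Apply the first part conditionally on $W$. Since $W\perp1_C$, the constant $\kappa$ is unchanged and $(\zeta,\beta,v,b,o)$ is the mean of its conditional version. Jensen's inequality gives the bound.

*Attainment when $g>0$.* Let $W$ be independent of $1_C$, taking the values $1,2,3$ with probabilities $1-v-\beta$, $\beta+g$ and $\mu$. Assign $(S,T)$ as follows.

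- If $W=1$, everyone has $(1,1)$.
- If $W=2$, noncompliers have $(1,1)$. Compliers have $(1,0)$ with probability $\beta/(\beta+g)$. The other compliers have $S=0$, and have $T=0$ with probability $\rho_1$.
- If $W=3$, compliers have $(0,0)$. Noncompliers have $(1,0)$, $(0,1)$ and $(1,1)$ with probabilities $b/\mu$, $o/\mu$ and $1-(b+o)/\mu$.

Independence of $S$ and $T$ is trivial in class 1. In class 2, $T=0$ has probability $\rho_1$ given either value of $S$. In class 3, the cross-product identity for independence is (6). The prescribed probabilities are reproduced, and $\zeta=g(1-\rho_1)$.

*Attainment when $g=0$.* Now $v\le\mu$. Let $W=1,2$ have probabilities $1-v,v$, independently of $1_C$. Compliers with $S=1$ go to class 1. The other compliers go to class 2 and have $T=0$, so $\zeta=0$. It remains to place noncomplier mass $v$ in class 2.

If $v\le b+o$, take this mass from the cells $(S,T)=(1,0)$ and $S=0$, and set $T=0$ throughout the class.

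If $v>b+o$, take both cells entirely, together with mass $v-b-o$ from the cell $(1,1)$. Give $T=1$ to mass $w\in[0,o]$ of the noncompliers with $S=0$. Independence in class 2 requires
$$(v-b-o)\{v+\kappa(o-w)\}=\kappa bw .$$
The left side exceeds the right at $w=0$. It is at most the right at $w=o$, by (6) and $v\le\mu$. So a solution exists.

In either case, draw $T$ for units in class 1 with $S=0$ from its law given $S=1$ and $W=1$. ∎

**Lemma 2.** *Let $X,X'$ take values in the mediator space, and let the $T_m$ be binary. Prescribe*
$$P(X=m,T_m=1)=\alpha_m,\quad P(X=m,T_m=0)=\beta_m,\quad P(X'=m)=q_m,\quad P(X\ne m,T_m=1)=\zeta_m,$$
*where $0\le\zeta_m\le1-\sigma_m$. Then the minimum of $P(T_{X'}=1)$ is $\Lambda(\zeta)$.*

**Proof.** Put $d_m=P(X=X'=m)$ and $e_m=\sigma_m+\zeta_m+q_m-1$. Splitting according to whether $X=m$ gives
$$P(X'=m,T_m=1)\ge(d_m-\beta_m)^++(e_m-d_m)^+ .\tag{8}$$
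For any coupling of $X$ and $X'$, equality is attainable for all $m$ together. On $\{X=m\}$, place the zeros of $T_m$ first where $X'=m$. On $\{X\neq m\}$, place its ones first where $X'\neq m$.

The right side of (8) is at least $(e_m-\beta_m)^+$, which gives the first entry of $\Lambda$. For each $j$, the sum of the right sides is also at least $d_j-\beta_j+\sum_{m\ne j}(e_m^+-d_m)$. Combining this with
$$\sum_{m\ne j}d_m\le P(X\ne j,X'\ne j)=1-\sigma_j-q_j+d_j$$
gives the remaining entries.

For attainment, start with $d_m=\min(e_m^+,\beta_m)$, which is at most $\min(\sigma_m,q_m)$. The right side of (8) then equals $(e_m-\beta_m)^+$. The residual margins $u=\sigma-d$ and $u'=q-d$ have common total $s=1-\sum_md_m$. By Hall's condition, they admit a coupling with zero diagonal exactly when $u_j+u_j'\le s$ for all $j$. If this holds, the first entry of $\Lambda$ is attained.

Otherwise $\Delta=u_j+u'_j-s>0$ for some $j$. Increase $d_j$ by $\Delta$, which is allowed because $\Delta\le\min(u_j,u_j')$. The condition now holds with equality at $j$. It also holds at every other level, because the terms $u_m+u_m'$ sum to $2s$. The new diagonal entry is
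$$d_j=\sigma_j+q_j-1+\sum_{m\ne j}d_m ,$$
and its cost in (8) is $\max\{(e_j-\beta_j)^+,\,d_j-\beta_j\}$. For $m\ne j$ we have $d_m+(e_m-\beta_m)^+=e_m^+$. The total cost is therefore the larger of the first entry of $\Lambda$ and its entry for $j$. ∎

**Proof of Theorem 2.** Fix $(a,y)$, and put $S_m=1\{M(a)=m\}$ and $T_m=1\{Y(a,m)=y\}$.

*Validity.* Given a law satisfying the assumptions, let $h_m$ be the probability, conditional on $C^c$, of being hidden and having $M(a)=m$. Then
$$P(S_m=0\mid C^c)=o_m,\qquad P(S_m=1,T_m=0\mid C^c)\le b_m .$$
Since $\mu$ is nondecreasing in $b$, Lemma 1 gives $P(S_m=0,T_m=1\mid C)\ge\zeta_m$. Apply Lemma 2 among compliers, with $X=M(a)$ and $X'=M(1-a)$. Since $\Lambda$ is nondecreasing,
$$P(Y(a,M(1-a))=y\mid C)\ge\Lambda(\zeta)\ge L^l_{ay}.$$

*Sharpness.* Take a minimizing $h$. Give the hidden type the outcome $Y(a)=1-y$ and a law of $M(a)$ proportional to $h$. Give the observed noncompliers their identified law of $(M(a),Y(a))$. Among compliers, construct $M(a)$, $M(1-a)$ and all the $T_m$ to attain $\Lambda(\zeta)$ in Lemma 2.

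Among noncompliers with $S_m=0$, draw $T_m$ with the success probability that it has in the extremal law of Lemma 1. Then $(1_C,S_m,T_m)$ has that extremal law. We can therefore adjoin its $W$, separately for each $m$, and Assumption 5c holds at treatment level $a$.

At level $1-a$, draw the compliers' $Y(1-a)$ given $M(1-a)$ according to $c_{1-a}$. Give each other type its identified law of $(M(1-a),Y(1-a))$, or an arbitrary law if it is hidden. Completion supplies the remaining potential outcomes. The resulting law reproduces the data and attains $L^l_{ay}$. Using $y=0$ and $y=1$ and mixing finishes the proof. ∎

**Proof of Corollary 1.** Let $\bar\alpha=\alpha_0+\alpha_1=P(Y(a)=y\mid C)$. The interval excludes zero exactly when $L^l_{ay}>\bar\alpha$ for some $y$. Since $\zeta_m-\beta_{1-m}\le\alpha_{1-m}$, only the second and third entries of (5) can exceed $\bar\alpha$. This gives the stated condition.

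Next fix $y$ and choose $m$ with $q_m\ge\beta_m$. Such a level exists because $q_0+q_1=1\ge\beta_0+\beta_1$. Construct $(R,M(a),Y(a),T_m,W)$ as in Theorem 2, where $W$ is the variable for level $m$.

On $\{M(a)=m\}$, draw $T_{1-m}$ from its law given $W$, $T_m$ and $M(a)=1-m$. Then $T_{1-m}\perp M(a)\mid(W,T_m)$, and hence $(T_0,T_1)\perp M(a)\mid W$.

Order the compliers by $T_1-T_0$, breaking ties at random, and give $M(1-a)=1$ to the lowest fraction $q_1$. This yields
$$P(T_{M(1-a)}=1\mid C)=\max\big\{P(T_0=T_1=1\mid C),\ P(T_m=1\mid C)-q_{1-m},\ P(T_{1-m}=1\mid C)-q_m\big\}.$$
The first entry is at most $\bar\alpha$. The second equals $\alpha_m+\zeta_m-q_{1-m}$, which is at most $L^l_{ay}$. The third is at most $\bar\alpha+\beta_m-q_m\le\bar\alpha$.

Generate the rest of $(M(1-a),Y(1-a))$ as before, and perform the completion at level $1-a$ conditionally on $W$. We obtain a law with a single confounder in which the displayed probability is at most $\max(L^l_{ay},\bar\alpha)$.

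If $L^l_{ay}>\bar\alpha$, this law attains the endpoint nearest zero. If that inequality fails for both values of $y$, the two laws give one nonnegative and one nonpositive value of $\bar\delta^l(a)$, and a mixture gives zero. ∎

**Proof of Theorem 3.** (a) We absorb one variable's randomness into a shared hidden cause, as in Evans (2016).

- If $U_{AMY}$ is present, include all hidden causes and errors in it.
- If $U_{MY}$ is the only shared cause of $M$, include the private error of $M$ in it.
- If compliance is perfect and $U_{MY}$ is present, $A(\cdot)$ is constant, so all hidden causes and errors can be included in $U_{MY}$.

In each case $M(\cdot)$ becomes a function of a hidden cause of $Y$. Replacing $Y(a,m)$ by $Y(a,M(a))$ then stays in the model, preserves the data, and removes every individual mediation effect.

(b) Suppose first that $\{A,M\}\in\mathcal H$. Let $U_{AM}$ make a unit a never-taker with $M(0)=M(1)=1$ with probability $\varepsilon$. Otherwise let it make the unit a complier with $M(a)=a$. Set $Y(a,m)=m$.

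Every member of the model satisfies Assumption 5, so Theorem 2 applies to the resulting observed law. For $a=0$ and $y=m=1$ we have $\mu=0$, $g_1=1$, $\beta_1=0$ and $\zeta_1=q_1=1$. Hence $\theta_0=1$, while $\eta_0=0$. Thus $\bar\delta^l(0)=1$. Individual effects are at least $-1$, so $\bar\delta(0)\ge1-2\varepsilon$.

In the remaining diagrams $M$ has no shared hidden cause. Take perfect compliance, $M(1)=1$, $M(0)\sim\mathrm{Bernoulli}(\varepsilon)$ and $Y(a,m)=m$. Every member generating this law has $Y(0,1)\perp M(0)$, and therefore $Y(0,1)=1$ almost surely. Hence $\bar\delta(0)=\bar\delta^l(0)=1-\varepsilon$. ∎
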